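# MEAN ESCAPE AND TRANSITION TIMES FOR STOCHASTIC APPROXIMATION WITH SLOWLY DECREASING GAINS: A PROOF BY COUNTING CROSSINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kushner's formulas for the mean escape and transition times of $X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\sigma(X_n)\psi_n$, $a_n=A_0/\log(n+A_1)$, are given one short proof. Here $\{\psi_n\}$ is i.i.d. Gaussian and $\{\xi_n\}$ is bounded and possibly correlated. His averaging, controllability, boundary and boundedness conditions are retained, as are the finite time large deviations estimates from which he starts. An exact identity for expected numbers of crossings replaces the Freidlin–Wentzell theory of the embedded chain. It suffices that $A_0$ exceed the largest of the limiting exponents. In the escape formula, the mean trajectory from the initial point must stay in the domain. In the transition formula, the neighborhoods shrink after the gain does, and costs are computed along paths which do not pass through the targets. None of these three qualifications can be dropped.

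**Key words.** Stochastic approximation, simulated annealing, large deviations, mean hitting times, spanning forests

## 1. Introduction

The subject of this paper is the recursion

$$X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\sigma(X_n)\psi_n,\qquad X_n\in R^r, \tag{1.1}$$

with $a_n=A_0/\log(n+A_1)$, $A_0>0$, $A_1>1$. It models a search for a global minimum in which $\xi_n$ is sampling noise and $\psi_n$ is added to dislodge the iterates from local minima. For large $A_0$, Kushner [1] found the exponential order of the mean time needed to leave a domain around one stable set (his Theorem 1). He did the same for the mean time needed to reach a prescribed group of invariant sets (his Theorem 2).

Both results will be derived from one observation. Record which of several sets the iterates are visiting, until a target is hit. Divide the expected number of crossings from set $i$ to set $j$ by the expected number of visits to $i$. A Markov chain with these ratios as transition probabilities has exactly the same mean absorption time as the record, however the record depends on its past. Thus only *averaged* transition probabilities need to be estimated, and a double count does this.

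Section 2 lists the assumptions and the finite time estimates, which are the only results taken from elsewhere. Section 3 proves a general bound on mean hitting times. In Section 4 the two theorems follow by checking its hypotheses, under the controllability, boundary and boundedness conditions of [1]. Section 5 treats infinite costs and the size of $A_0$. It also shows that the statements in [1] fail without the three qualifications given in the abstract.

The proof in [1] follows Freidlin and Wentzell [4]. It builds a chain from alternating stopping times on nested neighborhoods and bounds each transition probability on both sides. It treats the two theorems separately, and finishes the second by referring to [4, Chapter 6, Theorem 5.3], whose argument is written for Markov processes. The closest recent work known to us is [5], on constant gains with i.i.d. noise, which also uses an induced chain and the comparison lemma of [4]. The time-inhomogeneous exit problem in [6] likewise follows [4]. Here the nested neighborhoods, the comparison lemma and the separate escape argument all disappear, and no long time result is quoted.

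Several ingredients are borrowed. Replacing a history dependent process by a Markov one with the same expected counts is standard in Markov decision theory [7], [8], and related ideas are used to compute passage times in molecular dynamics [9], [10]. Puhalskii [11] used flux balance to obtain large deviations of invariant measures. The forest formula for Markov chains is classical, and we prove it by the exchange of arrows found in [12, Section 2]. The compactness argument for return times comes from [4], and the division of the cooling schedule into stages from [1].

## 2. Definitions and Assumptions

The standing assumptions are those of [1]. The $\psi_k$ are i.i.d. centered Gaussian with covariance $\Sigma$, and are independent of the bounded sequence $\{\xi_k\}$. The function $\sigma$ is bounded and Lipschitz, and $b(\cdot,\xi)$ is Lipschitz and locally bounded, uniformly in $\xi$. Write $P_k,E_k$ for conditioning on $\{\xi_l,\psi_l:l<k\}$. The limits

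$$\bar b(x)=\lim_N\frac1NE_k\sum_{l=k}^{k+N-1}b(x,\xi_l),\qquad H_1(\lambda,x)=\lim_N\frac1N\log E_k\exp\lambda'\sum_{l=k}^{k+N-1}[b(x,\xi_l)-\bar b(x)]$$

exist uniformly in $\omega$, in bounded stopping times $k$, and in $(\lambda,x)$ in compact sets. The function $H_1$ is continuous, and differentiable in $\lambda$. Put

$$L(v,x)=\sup_\lambda\big[\lambda'(v-\bar b(x))-H_1(\lambda,x)-\tfrac12\lambda'\sigma(x)\Sigma\sigma'(x)\lambda\big].$$

The set $\{v:L(v,x)<\infty\}$ is assumed continuous in $x$ in the Hausdorff topology.

A *path* is a continuous function $\phi$ on some $[0,T]$. Its *cost* is $\int_0^TL(\dot\phi,\phi)\,dt$, or $\infty$ if $\phi$ is not absolutely continuous. A *trajectory* is a solution of $\dot x=\bar b(x)$. The open $\rho$-neighborhood of a set $K$ is $N_\rho(K)$.

**The algorithms.** Consider

$$X_{k+1}=X_k+\gamma_k[b(X_k,\xi_k)+\sigma(X_k)\psi_k],\quad k\ge n,\qquad X_n=x, \tag{2.1}$$

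where step $k$ takes time $\gamma_k$. Three choices of gain occur in [1, Theorem 2]:

(a) $\gamma_k=a_k$.

(b) $\gamma_k=A_0/\log n_{p+1}$ for $n_p\le k<n_{p+1}$, where $n_{p+1}=\lceil n_p^\alpha\rceil$, $\alpha>1$, $n_1>1$, and $n$ is one of the $n_p$.

(c) $\gamma_k$ is constant.

In each case $\varepsilon=\gamma_n$ is the initial gain, and limits are taken as $\varepsilon\to0$. As in [1], $\psi_k$ may be truncated at a level which tends to infinity as the gain tends to zero. Let $y_k(\cdot)$ be the piecewise constant interpolation of $X_k,X_{k+1},\dots$, with $y_k(0)=X_k$.

**The finite time estimates.** Fix a compact set $D$, and let $\Phi_s(T)$ consist of the paths on $[0,T]$ which start in $D$ and cost at most $s$. We use the following facts, which [1, Section 2] also takes as known, on the basis of [2], [3].

*The sets $\Phi_s(T)$ are compact in the uniform norm, and the paths of zero cost are the trajectories. For constant gain $\varepsilon$, fixed $T,\delta>0$, $s\ge0$, and $X_k\in D$,*

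$$P_k\{\sup_{t\le T}|y_k(t)-\phi(t)|<\delta\}\ge e^{-(s+o(1))/\varepsilon}\quad\text{if }\phi\in\Phi_s(T),\ \phi(0)=X_k, \tag{2.2}$$

$$P_k\{\operatorname{dist}(y_k,\Phi_s(T))\ge\delta\}\le e^{-(s+o(1))/\varepsilon}. \tag{2.3}$$

*The terms $o(1)$ are uniform in $k$, $\omega$, $X_k$ and $\phi$.*

By compactness, the bound (2.3) applies to $P_k\{y_k\in A\}$ whenever the uniform closure of $A$ misses $\Phi_s(T)$. Any path can be prolonged by a trajectory at no cost.

Call the gains *nearly constant* if $|\gamma_k-\varepsilon|\le\eta\varepsilon$ for all $k$, where $\eta\to0$ as $\varepsilon\to0$. We always take $\varepsilon,\eta\le1/2$.

**Lemma 1.** *The estimates (2.2) and (2.3) hold for nearly constant gains, with or without truncation.*

**Proof.** Let $Y_l$ be the untruncated iterates with gain $\varepsilon$, the same noise, and $Y_k=X_k$. Sums and maxima below run over the next $N=\lceil2T/\varepsilon\rceil$ steps. Let $\Lambda$ be the infimum of the truncation levels, and put $\zeta_l=\eta(1+|\psi_l|)+|\psi_l|I_{\{|\psi_l|>\Lambda\}}$.

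On the event $\varepsilon\sum(1+|\psi_l|)\le R$, Gronwall's inequality bounds $Y$, and

$$|X_{l+1}-Y_{l+1}|\le[1+C\varepsilon(1+|\psi_l|)]\,|X_l-Y_l|+C_R\,\varepsilon\zeta_l.$$

Hence $\max|X_l-Y_l|\le C'_R\,\varepsilon\sum\zeta_l$ on that event. The exponential Chebyshev inequality gives, for $\lambda>0$,

$$P_k\{\max|X_l-Y_l|\ge\delta\}\le e^{-R/\varepsilon}(Ee^{1+|\psi|})^N+e^{-\lambda\delta/(C'_R\varepsilon)}(Ee^{\lambda\zeta})^N.$$

For fixed $\lambda$, $Ee^{\lambda\zeta}\to1$. Choosing first $R$ and then $\lambda$ large makes the right side less than $e^{-(s+1)/\varepsilon}$ for small $\varepsilon$.

The two interpolation clocks differ by at most $2\eta T+2\varepsilon$, and $\Phi_s(2T)$ is equicontinuous. So, outside the above event, if the interpolation of $Y$ is within $\delta$ of some $\phi\in\Phi_s(2T)$, then $y_k$ is within $3\delta$ of $\phi$ on $[0,T]$. Both estimates follow. Q.E.D.

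## 3. Mean Hitting Times

Let $I$ be a set of $m$ points and $J$ a nonempty proper subset. A *graph* is a set of arrows on $I$ without cycles, with at most one arrow leaving each point and none leaving $J$. A point *leads to* itself and to every point reached from it along the arrows.

Let $\mathcal G(J)$ consist of the graphs in which every point of $I-J$ has an arrow. Let $\mathcal G(i\not\to J)$ consist of those in which exactly one point of $I-J$, the *free point*, has no arrow, and $i$ leads to that point. This second set is empty for $i\in J$. Given numbers $q_{jl}\ge0$, put

$$\pi(f)=\prod_{(j\to l)\in f}q_{jl},\qquad w=\sum_{f\in\mathcal G(J)}\pi(f),\qquad u(i)=\sum_{f\in\mathcal G(i\not\to J)}\pi(f).$$

**Lemma 2.** *Let $Z_0=i_0,Z_1,\dots,Z_N$ be any random sequence in $I$ whose only term in $J$ is $Z_N$, with $EN<\infty$. Let $V_i$ be the expected number of $t<N$ with $Z_t=i$, and $F_{ij}$ the expected number with $(Z_t,Z_{t+1})=(i,j)$. If $F_{ij}=V_iq_{ij}$ for $i\notin J$, $j\ne i$, then*

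$$w\,EN=u(i_0). \tag{3.1}$$

**Proof.** Since $u(Z_N)=0$,

$$u(i_0)=E\sum_{t<N}[u(Z_t)-u(Z_{t+1})]=\sum_{i\notin J}V_i\sum_{j\ne i}q_{ij}[u(i)-u(j)].$$

As $\sum V_i=EN$, it is enough to show that each inner sum is $w$. That sum has a term $\pm q_{ij}\pi(f)$ for each pair $(f,j)$ in which one of $i,j$ leads to the free point and the other to $J$. The sign is positive when $i$ leads to the free point.

If $i$ is itself free, add the arrow $i\to j$. This produces every member of $\mathcal G(J)$ once, so these terms total $w$.

Otherwise $f$ has an arrow $i\to j'$. Replace it by $i\to j$, obtaining $f'$. Neither $j$ nor $j'$ leads to $i$, so $(f,j)\mapsto(f',j')$ is an involution which keeps the weight and reverses the sign. These terms cancel. Q.E.D.

Now let $g_i$, $i\in I$, be disjoint closed sets, with $g_i\subset D$ for $i\notin J$. Put $g=\bigcup_Ig_i$ and $g_J=\bigcup_Jg_i$. Let $\nu$ be the first index with $X_\nu\in g_J$, and $\tau=\sum_{n\le k<\nu}\gamma_k$ the hitting time. Fix $d>0$ and numbers $c_{ij}\in[0,\infty]$ for $i\notin J$, $j\ne i$. Assume:

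**A3.1.** Iterates started in $D$ stay in $D$ until they enter $g_J$. Every trajectory from $D$ meets the interior of $g$.

**A3.2.** A path from $g_i$ to $g_j$ which avoids the interiors of the $g_l$, $l\ne i,j$, costs at least $c_{ij}-d$.

**A3.3.** There are $T,\delta>0$ such that, if $c_{ij}<\infty$, each point of $g_i$ starts a path of duration at most $T$ and cost at most $c_{ij}+d$ with two properties. Its $\delta$-neighborhood misses the $g_l$, $l\ne i,j$, and the $\delta$-neighborhood of its endpoint lies in $g_j$.

Define

$$W=\min_{f\in\mathcal G(J)}\sum_{(j\to l)\in f}c_{jl},\qquad M_i=\min_{f\in\mathcal G(i\not\to J)}\sum_{(j\to l)\in f}c_{jl}. \tag{3.2}$$

Deleting the arrow from $i$ shows that $M_i\le W$ for $i\notin J$.

**Proposition.** *Assume (A3.1)–(A3.3) and $W<\infty$. Put $h_i=W-M_i$ and $h=\max_{i\notin J}h_i$. In cases (a) and (b), let $A_0>h+2md$. Then, for $i\notin J$ and uniformly in $x\in g_i$,*

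$$h_i-2md-o(1)\le\varepsilon\log E_x\tau\le h_i+2md+o(1). \tag{3.3}$$

*The upper bound, with $h$ for $h_i$, holds throughout $D$. The lower bound holds at each $x\in D$ whose trajectory reaches the interior of $g_i$ without touching $g_J$.*

**Proof.** In Parts 1–3 the gains are nearly constant. Only the conditional estimates of Lemma 1 are used, so the conclusions hold given the past at any starting index. A *visit* is an index $k$ with $X_k\in g$. Consecutive indices count as separate visits.

**Part 1. The time between visits.** For some integer $T_0$, every path in $\Phi_{1/T_0}(T_0)$ meets the interior of $g$. Otherwise a diagonal subsequence of exceptions would converge to a trajectory from $D$ which never meets it, contrary to (A3.1). So, by (2.3), the iterates avoid $g$ for time $T_0$ with conditional probability at most $e^{-c/\varepsilon}$, where $c=1/(2T_0)$.

For $k<\nu$, let $R_k$ be the time from step $k$ to the first visit after $k$. Conditioning on $l$ successive intervals gives, for small $\varepsilon$,

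$$P_k\{R_k>1+lT_0\}\le e^{-lc/\varepsilon},\qquad \varepsilon/2\le E_kR_k\le1+2T_0. \tag{3.4}$$

**Part 2. Two estimates at a visit.** Let $X_k\in g_i$, $i\notin J$, and $j\ne i$. For $0\le s<c_{ij}-d$,

$$P_k\{\text{the next visit is to }g_j\}\le e^{-(s+o(1))/\varepsilon}. \tag{3.5}$$

To see this, take $lc\ge s$. By (3.4) we may discard the event $R_k>1+lT_0$. On what remains, $y_k$ goes from $g_i$ to $g_j$ by time $1+lT_0$ without meeting the other sets on the way. A continuous uniform limit of such functions has an initial segment of the kind in (A3.2), so it costs more than $s$. Thus (2.3) applies.

If $c_{ij}<\infty$, then (A3.3) and (2.2) give

$$P_k\{y_k\text{ enters }g_j\text{ by time }T,\text{ all earlier visits being to }g_i\}\ge e^{-(c_{ij}+d+o(1))/\varepsilon}. \tag{3.6}$$

Apply (3.4), and then (3.6) along the arrows of a graph attaining $W$. For fixed small $\varepsilon$, the conditional probability of hitting $g_J$ within time $1+T_0+mT$ is then bounded away from zero at every step. Hence $E\nu<\infty$.

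**Part 3. Counting.** Start in $g_{i_0}$, and let $Z_0,\dots,Z_N$ label the successive visits up to $\nu$. In the notation of Lemma 2, put $q_{ij}=F_{ij}/V_i\le1$. If $V_i=0$, put $q_{ij}=e^{-c_{ij}/\varepsilon}$.

Summing (3.5) over the visits to $g_i$ bounds $q_{ij}$ from above. For the lower bound, call a visit to $g_i$ a *crossing* if the next visit is to $g_j$. When the event in (3.6) occurs at a visit $k<\nu$, there is a crossing at an index $k'<\nu$ with $0\le k'-k\le2T/\varepsilon$. Each crossing serves at most $1+2T/\varepsilon$ values of $k$. Therefore

$$(1+2T/\varepsilon)\,F_{ij}\ge V_i\,e^{-(c_{ij}+d+o(1))/\varepsilon}.$$

Thus $|\varepsilon\log q_{ij}+c_{ij}|\le d+o(1)$ when $c_{ij}<\infty$, and $\varepsilon\log q_{ij}\to-\infty$ otherwise.

A graph has fewer than $m$ arrows. So $\varepsilon\log w$ and $\varepsilon\log u(i_0)$ are within $md+o(1)$ of $-W$ and $-M_{i_0}$. By (3.1), $\varepsilon\log EN$ is within $2md+o(1)$ of $h_{i_0}$. Since $\tau$ is the sum of the $R_k$ over the visits $k<\nu$, (3.4) yields

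$$(\varepsilon/2)\,EN\le E\tau\le(1+2T_0)\,EN.$$

This proves (3.3). For the upper bound on $D$, wait for the first visit and use (3.4). For the last assertion, (2.2) with $s=0$ shows that the iterates follow the trajectory into $g_i$, before meeting $g_J$, with probability at least $e^{-o(1)/\varepsilon}$. Case (c) is now complete.

**Part 4. Decreasing gains.** Choose $h'$ with $h+2md<h'<A_0$. For nearly constant gains, Part 3 gives $E_k(\nu-k)\le\frac12\lfloor e^{h'/\varepsilon}\rfloor$ on $\{\nu>k\}$. Repeated use of Markov's inequality yields

$$P_k\{\nu>k+\ell\}\le2^{-\lfloor\ell e^{-h'/\varepsilon}\rfloor}. \tag{3.7}$$

Divide the indices $k\ge n$ into stages $p=0,1,\dots$. Use the intervals $[2^pn,2^{p+1}n)$ in case (a), and the intervals of constant gain in case (b). Let stage $p$ have $\ell_p$ steps and initial gain $\varepsilon_p$. Uniformly in $p$ as $n\to\infty$, the gains within stage $p$ are nearly constant, and

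$$\varepsilon_p\log\ell_p\to A_0,\qquad \ell_p<\ell_{p+1}\le\ell_p^{\,C}$$

for a fixed $C$.

Fix $0<\kappa<1-h'/A_0$. Apply (3.7) to stage $p$, continued with constant gain $\varepsilon_p$. The probability that $g_J$ has not been hit by the end of that stage is at most $\exp(-\ell_p^\kappa)$. The part of $E\tau$ accumulated after stage $0$ is therefore at most

$$\sum_{p\ge0}\ell_{p+1}\exp(-\ell_p^\kappa)\le\sum_{\ell\ge\ell_0}\ell^{\,C}\exp(-\ell^\kappa)=o(e^{-Q/\varepsilon})\quad\text{for every }Q. \tag{3.8}$$

Compare with the algorithm which is the same during stage $0$ and uses gain $\varepsilon$ afterwards. Its gains are nearly constant, so Parts 1–3 apply to it. It also obeys (3.8), by (3.7) and $\varepsilon\ge\varepsilon_p$. The two mean hitting times thus differ by $o(e^{-Q/\varepsilon})$ for every $Q$, and all the bounds carry over. Q.E.D.

## 4. The Escape and Transition Time Problems

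Call a compact set $K$ *controllable* if, for each $d>0$, there is a $\rho>0$ such that any two points of $N_\rho(K)$ can be joined at cost at most $d$, by paths of bounded duration. This is condition (A3.1) of [1]. We call such paths *links*.

Let $K_0$ be a compact stable invariant set inside a bounded open set $G$, and suppose that every trajectory from $\bar G$ converges to $K_0$. Let $S_G(z)$ be the infimum of the costs of paths from $z$ to $\partial G$, and put $S_G(K_0)=\inf_{z\in K_0}S_G(z)$. Let $\tau$ be the escape time from $G$.

**Theorem 1.** *Let $K_0$ be controllable, and suppose that for some $z\in K_0$*

$$S_{N_\rho(G)}(z)\downarrow S_G(z)\quad\text{as }\rho\downarrow0. \tag{4.1}$$

*Let $S_G(K_0)<\infty$, and in cases (a) and (b) let $A_0>S_G(K_0)$. Then, for every $x$ whose trajectory stays in $G$,*

$$\lim_{\varepsilon\to0}\varepsilon\log E_x\tau=S_G(K_0). \tag{4.2}$$

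**Remark.** In case (a), $\varepsilon=a_n$ and (4.2) is formula (3.4) of [1]. It covers every $x\in G$ when $G$ is forward invariant. Infinite values, here and in Theorem 2, are treated in Section 5.

**Proof.** Fix a small $d>0$. Take $I=\{0,1\}$, $J=\{1\}$, $D=\bar G$, $g_1=R^r-G$ and $c_{01}=S_G(K_0)$. Let $g_0\subset G$ be a closed neighborhood of $K_0$ whose points are joined by links of cost at most $d/2$. Then $W=S_G(K_0)$, $M_0=0$, and (A3.1) holds.

Placing a link from $K_0$ in front of a path from $g_0$ to $g_1$ proves (A3.2). Controllability gives $S_G(z)=S_G(K_0)$. So (4.1) provides $\rho>0$ and a path from $z$ to $\partial N_\rho(G)$ of cost at most $c_{01}+d/2$. Placing links in front of it proves (A3.3), with $\delta=\rho$. Apply the Proposition and let $d\to0$. Q.E.D.

For the global problem, let $K_1,\dots,K_m$ be disjoint compact invariant sets which together contain the limit sets of all trajectories. Let $S_{ij}$ be the infimum of the costs of paths from $K_i$ to $K_j$. Let $\tilde S_{ij}$ be the infimum over those paths which meet no other $K_l$. As in [1], sets which communicate at zero cost are merged, so that $S_{ij}+S_{ji}>0$ for $i\ne j$. Assume:

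**A4.1.** Each $K_i$ is controllable.

**A4.2.** The $K_i$ lie in the interior of a closed ball $D$. Trajectories and iterates started in $D$ remain there.

Put $g_i=\bar N_{\mu_i}(K_i)$, and let $\tau_J$ be the hitting time of $g_J$. Write $W_J$ and $M_J(K_i)$ for the minima (3.2) with $c_{ij}=\tilde S_{ij}$.

**Theorem 2.** *Assume (A4.1), (A4.2) and $W_J<\infty$. In cases (a) and (b), let $A_0>h=\max_{i\notin J}[W_J-M_J(K_i)]$. For each $\theta>0$ there is a $\mu_0>0$ such that, whenever all the radii lie in $(0,\mu_0]$ and $i\notin J$,*

$$\limsup_{\varepsilon\to0}\ \sup_{x\in g_i}\big|\varepsilon\log E_x\tau_J-[W_J-M_J(K_i)]\big|\le\theta. \tag{4.3}$$

**Remark.** Cases (a), (b), (c) give the three limits in formula (4.2) of [1], whose proof also chooses the radii after the tolerance. Individual costs may be infinite.

**Proof.** Choose $d>0$ with $2md<\theta$ and $2d<\min_{i\ne j}(S_{ij}+S_{ji})$. In cases (a) and (b), also require $2md<A_0-h$. Choose $\rho$ so that the $N_\rho(K_i)$ are disjoint subsets of $D$, each with links of cost at most $d/3$.

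A link belonging to $K_i$ cannot enter $N_\rho(K_l)$, $l\ne i$. If it did, four more links would complete a round trip between $K_i$ and $K_l$ of cost at most $5d/3$.

For each finite $\tilde S_{ij}$, fix a path from $K_i$ to $K_j$ which avoids the other $K_l$ and costs at most $\tilde S_{ij}+d/3$. Take $2\mu_0$ smaller than $\rho$ and than the distance from each of these finitely many paths to the sets it avoids.

Placing links in front of these paths gives (A3.3), with $\delta=\min\mu_i$. Given a path as in (A3.2), a link at each end turns it into a path from $K_i$ to $K_j$ which avoids the other $K_l$. This proves (A3.2). Finally, (A3.1) follows from (A4.2) and the assumption on limit sets. Apply the Proposition. Q.E.D.

## 5. Extensions and Comments

**The qualifications are needed.** Let $r=1$, $\Sigma=1$ and $b(x,\xi)=-B'(x)$, where $B$ is a double well with minima $K_1<K_3$ and a maximum $K_2$ between them. Let $\sigma=1$ near $[K_1,K_3]$ and $\sigma=0$ near and beyond $\partial D$. Truncate the noise so that the step lengths tend to zero. Between the minima, climbing costs twice the increase of $B$ and descending is free.

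Take $B(K_2)-B(K_1)=1/2$, $B(K_2)-B(K_3)=3/2$ and $J=\{2\}$. Then

$$\tilde S_{12}=S_{12}=S_{13}=1,\qquad \tilde S_{32}=S_{32}=S_{31}=3,\qquad \tilde S_{13}=\tilde S_{31}=\infty.$$

Thus $W_J=4$ and $M_J(K_1)=3$, and the exponent in Theorem 2 is $1$.

In our copy of [1], display (4.1) defines $\tilde S$ but shows the unrestricted $S$ in the sums. Read literally, it admits the arrow $1\to3$, which passes through the target, and gives the wrong exponent $4-1=3$.

The radii must also shrink. For a fixed radius $\mu_2$, the time $\tau_J$ in this example is the escape time from an interval. Theorem 1 gives it the exponent $2[B(K_2-\mu_2)-B(K_1)]<1$.

Finally, suppose in Theorem 1 that the trajectory from $x$ leaves $\bar G$ by time $T$. Compactness and (2.3) give $P_x\{\tau>T\}\le e^{-s/\varepsilon}$ for some $s>0$. Parts 3 and 4 then give $E_x\tau\le T+e^{(S_G(K_0)-s+o(1))/\varepsilon}$. So (4.2) fails at $x$ whenever $S_G(K_0)>0$.

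**Other forms of the costs.** The value $W_J$ is unchanged if $S$ replaces $\tilde S$. Both $W_J$ and $M_J(K_i)$ are unchanged if paths are only forbidden to pass through the target sets on their way.

To prove this, cut a path each time it meets a set $K_l$ different from the last one met. Its cost is at least the $\tilde S$-length of the resulting chain. So it suffices to show that lowering one cost $c_{jk}$ to $c_{jl}+c_{lk}$ changes neither minimum in (3.2), where $l\notin J$ is required in the case of $M_i$.

In a graph containing $j\to k$, replace that arrow by $j\to l$. The result is admissible unless $l$ leads to $j$ or, in the case of $M_i$, $i$ leads to $j$ while $l$ leads to $J$. In either exceptional case, $l$ has an arrow and $k$ leads to neither $j$ nor $l$. Replacing the arrow from $l$ by $l\to k$ as well then gives an admissible graph. In all cases the new arrows cost at most $c_{jl}+c_{lk}$.

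**Infinite costs.** Suppose that $W=\infty$ and $M_i<\infty$ in the Proposition. Then $\varepsilon\log E_x\tau\to\infty$ at the initial points covered by its lower bound, for any $A_0$. Hence both theorems hold whenever their right sides are defined.

Indeed, let $I_0$ be the set of points with no chain of finite cost to $J$. The free point of a graph attaining $M_i$ lies in $I_0$, since otherwise every point would have such a chain and $W$ would be finite. By (3.6), the iterates reach its set before $g_J$ with probability at least $e^{-C/\varepsilon}$.

Every arrow out of $I_0$ has infinite cost. So, for any $s$ and small $\varepsilon$, (3.5) bounds by $e^{-s/\gamma_k}$ the conditional probability that a visit at step $k$ labeled in $I_0$ is followed by one labeled outside. Its proof involves only a bounded time interval, on which the gains in case (a) are nearly constant. In case (b) the interval may contain one change of gain. Then omit the affected subinterval in (3.4), and apply (2.3) on each side of the change. The limiting paths cost at most $2s$, which (A3.2) still excludes.

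In cases (a) and (b), these bounds sum to less than $1/2$ when $s>A_0$ and $n$ is large, so $E_x\tau=\infty$. In case (c), with conditional probability at least $1/2$ the target is avoided for $\lfloor e^{s/\varepsilon}/2\rfloor$ further steps, and $s$ is arbitrary.

**The size of $A_0$.** For (1.1), the threshold in Theorem 1 cannot be lowered. If $A_0<S_G(K_0)$, choose $d$ and $s$ with $A_0<s<S_G(K_0)-d$. At step $k$, the bound (3.5) is $(k+A_1)^{-(s+o(1))/A_0}$, which is summable. For large $n$ the iterates therefore remain in $G$ forever with positive probability, and $E_x\tau=\infty$. This parallels Hajek's critical constant for annealing on a finite set [13].
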